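# Who Can Read the Clock? How Dropping Time Conditioning Multiplies the Learnable Error of Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Helbling et al. split the loss of a time-blind flow matching model into a learnable error, a coupling variance and a time-blindness gap. For spiked Gaussian data they prove that time is identifiable from the interpolant and that the gap is negligible. Do these two properties make time conditioning optional in general? We show that they do not. We construct data in $\mathbb R^d$ with spiked covariance for which both conclusions hold at the same rates, and for which a time-conditioned field of polynomial size has vanishing learnable error. A time-blind network nevertheless needs $2^{\Omega(d/\log d)}$ bits, and a learner needs as many samples, to bring its learnable error below a constant fraction of the coupling variance. When training covers the whole path, we determine the worst-case cost up to constants. For any data with tails at scale $\sqrt d$, a conditioned model with error $\eta$ can be converted efficiently into a blind model with error $O(\eta d)$. Our construction shows that the factor $d$ is necessary at every inverse-polynomial $\eta$.

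## 1 Introduction

Flow matching [2, 3] regresses a velocity field on noisy interpolants and usually tells the network the interpolation time. Withholding the time often does little harm [4]. The prevailing explanation is statistical: in high dimension, one interpolant nearly determines its own time [1, 4–7].

Helbling et al. [1] make this quantitative. They write the time-blind loss as a learnable error plus two floors, the coupling variance $\mathcal C_\pi$ and the time-blindness gap $\Delta$. They consider Gaussian data with $k$ spikes, on intervals where the residual variance is monotone in time. There they recover time to accuracy $O(1/\sqrt{d-k})$ and prove $\Delta/\mathcal C_\pi=O(1/(d-k))$. They set the learnable error aside, since enough capacity and data remove it, and they propose extending the theory to richer distributions.

This paper shows a limit to any such extension. A small gap means that some function reads the time from the interpolant, but that function may be far more complex than the conditioned velocity. The cost of hiding time then moves into the learnable error.

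Our contributions are the following.

1. **An exponential separation.** We give data satisfying the conclusions of both theorems of [1], for which conditioned flow matching is easy and blind flow matching needs $2^{\Omega(d/\log d)}$ bits and samples (Theorems 1 and 2, Corollary 3). No complexity assumption is used.
2. **A general conversion from conditioned to blind models.** A model that is accurate on the whole path also supplies an accurate posterior over time. This needs no low-dimensional structure and no regularity of the model (Theorem 4).
3. **The sharp worst-case cost.** On the whole path, removing time multiplies the learnable error by $\Theta(d)$ (Corollary 5).

## 2 Problem Setup

**Losses.** Let $\varepsilon\sim\mathcal N(0,I_d)$, $x\sim\nu$ and $t\sim\mathrm{Unif}(I)$ be independent. Put $z=(1-t)\varepsilon+tx$ and $u=x-\varepsilon$. The optimal conditioned and blind fields are $v^*(z,t)=\mathbb E[u\mid z,t]$ and $f^*(z)=\mathbb E[u\mid z]$. The learnable errors are
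$$\mathcal E_{\rm FM}(v)=\mathbb E\|v(z,t)-v^*(z,t)\|^2,\qquad \mathcal E_{\rm TB}(f)=\mathbb E\|f(z)-f^*(z)\|^2 .$$
With $\mathcal C_\pi=\mathbb E\|u-v^*\|^2$ and $\Delta=\mathbb E\|v^*-f^*\|^2$, the decompositions in [1] read
$$\mathbb E\|v-u\|^2=\mathcal E_{\rm FM}(v)+\mathcal C_\pi,\qquad \mathbb E\|f-u\|^2=\mathcal E_{\rm TB}(f)+\mathcal C_\pi+\Delta. \tag{1}$$

**Time intervals.** We use $I_{\rm mid}=[1/3,1/2]$, an interval of the kind analyzed in [1], and $I_{\rm full}=[0,1]$, the interval used in training.

**Conventions.** An operation is an arithmetic step, a comparison, an exponential or a logarithm. We fix any integer $A\ge1$. Constants $C$ may change between lines and depend only on $A$. In results about our construction, $d$ is sufficiently large in terms of $A$.

## 3 Identifiable Time Does Not Make Time Conditioning Optional

### 3.1 A Clock That Needs a Key

Let
$$R=200(A+3),\qquad r=R\log d,\qquad n=\lfloor d/r\rfloor,\qquad k=2n+1 .$$
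Let $\eta\in[d^{-A},1]$ be a power of two. Let $H\subseteq\{\pm1\}^n$ consist of the strings whose first $\log_2(1/\eta)$ bits equal $1$, so that $|H|=\eta2^n=2^{\Omega(d/\log d)}$. A *key* is any function $F:H\to\{\pm1\}$, extended by $1$ outside $H$. The reader may take $\eta=1$ at first.

**The data.** Independently, draw a uniform string $c=(c_0,c',c'')\in\{\pm1\}^{1+n+n}$, a floor $S\sim\mathrm{Unif}[1/2,1]$, and $\xi\sim\mathcal N(0,I_d)$. Let $\chi(c'')$ be the product of the bits of $c''$. Set
$$b=F(c')\chi(c''),\qquad a_{+}=1,\qquad a_{-}=10/9,$$
and let $\nu_F$ be the law of
$$x=a_b\,w(c)+\sqrt S\,\xi,\qquad w(c)=(\sqrt d\,c_0,\ \sqrt r\,c',\ \sqrt r\,c'',\ 0,\dots,0). \tag{2}$$

The sign $b$ is uniform and independent of any two bits of $c$. Hence $\nu_F$ is centered, with the spiked covariance
$$\tfrac{181}{162}\operatorname{diag}(d,r,\dots,r,0,\dots,0)+\tfrac34 I_d .$$
There are $k=o(d)$ spikes. The critical time of [1] is $t^*=4/7$, so $I_{\rm mid}$ lies on the descending branch of their variance clock.

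**What the interpolant shows.** At moderate times, $z$ reveals the string $c$, the amplitude $m=ta_b$, and the residual variance $q=(1-t)^2+t^2S$. Since $S$ is random, $q$ does not determine $t$. The amplitude does, provided $b$ is known.

A conditioned model reads $b$ from the ratio $m/t$ and has no use for the key. A blind model has to compute $b$ from $c$.

### 3.2 The Gap Is Small and the Conditioned Problem Is Easy

**Theorem 1 (Identifiability, small gap and an easy conditioned field).** *For every key $F$, the law $\nu_F$ has the following properties.*

*(a) Some estimator satisfies $\mathbb E[(\hat t(z)-t)^2\mid t]\le C/d$ for all $t\in[0,1]$.*

*(b) On both intervals, $d/2\le\mathcal C_\pi\le 6d$. Moreover, $\Delta\le C$ on $I_{\rm mid}$ and $\Delta\le C\sqrt d$ on $I_{\rm full}$.*

*(c) An explicit field $v^\circ(z,t)$, which does not depend on $F$ and takes $d^C$ operations, has $\mathcal E_{\rm FM}(v^\circ)\le d^{-A}$ on $I_{\rm mid}$ and $\mathcal E_{\rm FM}(v^\circ)\le C\eta$ on $I_{\rm full}$.*

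*(Proof in Appendices A.2 and A.3.)*

On $I_{\rm mid}$, parts (a) and (b) give exactly the rates $1/\sqrt{d-k}$ and $1/(d-k)$ of [1].

### 3.3 Every Accurate Time-Blind Field Contains the Key

**Theorem 2 (Key extraction).** *There is a randomized procedure, independent of $F$, that takes $y\in H$, evaluates a time-blind field $f$ once, and outputs a sign. It uses $O(d)$ further operations and random draws. On either interval, and for uniform $y\in H$,*
$$\mathbb P(\text{output}\ne F(y))\le 8\cdot10^4\,\frac{\mathcal E_{\rm TB}(f)}{\eta d}+\frac Cd .$$
*With a time estimator $\tilde t(z)$ in place of $f$, the corresponding bound is $2.5\cdot10^5\,\mathbb E(\tilde t-t)^2/\eta$.*

*(Proof in Appendix A.4.)*

The key is an arbitrary Boolean function, so this gives three kinds of lower bound.

**Corollary 3 (The blind problem is hard).** *The following hold on either interval.*

*(a) Size. Fix any encoding of time-blind fields as bit strings. For all but an $e^{-|H|/40}$ fraction of keys, every field with an encoding of at most $|H|/10$ bits has $\mathcal E_{\rm TB}\ge10^{-6}\eta d$.*

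*(b) Samples. For every learner that receives at most $2^{n-1}$ independent samples, whatever its computing power, there is a key for which its output has expected error $\mathcal E_{\rm TB}\ge10^{-6}\eta d$.*

*(c) Efficiently samplable data. Assume one-way permutations secure against polynomial-size circuits, and take $\eta=1$. There are keys for which $\nu_F$ can be sampled in polynomial time, while every polynomial-size circuit acting on a rounding of $z$ has $\mathcal E_{\rm TB}\ge10^{-6}d$ for large $d$.*

*(Proof in Appendix A.4.)*

For a typical key, the terms of (1) are as follows.

| Interval | $\mathcal C_\pi$ | $\Delta$ | $\mathcal E_{\rm FM}$, polynomial size | $\mathcal E_{\rm TB}$, size $2^{o(d/\log d)}$ |
|---|---|---|---|---|
| $I_{\rm mid}$, with $\eta=1$ | $\Theta(d)$ | $O(1)$ | $\le d^{-A}$ | $\Omega(d)$ |
| $I_{\rm full}$ | $\Theta(d)$ | $O(\sqrt d)$ | $O(\eta)$ | $\Omega(\eta d)$ |

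In the first row, hiding time raises the optimal loss by a fraction $O(1/d)$. It raises the loss attainable at polynomial size by a constant fraction.

## 4 On the Whole Path, Hiding Time Costs a Factor of the Dimension

### 4.1 A Conditioned Model Is Its Own Clock

The second row of the table shows a smaller separation than the first. The reason is that a model accurate at all times can be used to estimate the time.

Given $z$ and a candidate time, we add noise to move $z$ back to earlier times. Evaluating the model there gives a variational lower bound $\ell$ on its log-likelihood of $z$. We average the model's velocities over candidate times, with weights proportional to $e^{\ell}$.

At a wrong candidate time, the model is queried far from its training distribution and may output anything. This is harmless, because $e^\ell$ integrates to at most one for every model. High likelihood on the correct inputs leaves little to assign to the incorrect ones.

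**Theorem 4 (Removing time conditioning).** *Work on $I_{\rm full}$. There is a randomized conversion that takes a measurable field $v(z,t)$, a radius $B\ge\sqrt d$ and $\delta\in(0,1)$, and returns a time-blind field $f$ without using any data. For every law $\nu$ with $\mathbb E\|u\|^2\le B^2$,*
$$\mathbb E\,\mathcal E_{\rm TB}(f)\le 61B^2\big(\mathcal E_{\rm FM}(v)+\tau_B\big)+\delta,\qquad \tau_B:=\mathbb E(\|u\|-B)_+^2 .$$
*Evaluating $f$ takes $(B/\delta)^{O(1)}$ parallel evaluations of $v$ and as many further operations.*

*(Proof in Appendix B.)*

### 4.2 The Factor Is Sharp

Call $\nu$ *normalized* if $\mathbb E\|u\|^2\le36d$ and $\tau_{6\sqrt d}\le4e^{-d/2}$.

Under $\nu_F$, we have $\|u\|\le2\sqrt d+\sqrt2\|\xi'\|$ for a standard Gaussian vector $\xi'$. The tail bound $\mathbb P(\|\xi'\|>\sqrt d+s)\le e^{-s^2/2}$ then shows that $\nu_F$ is normalized.

**Corollary 5 (Worst-case amplification).** *Work on $I_{\rm full}$, with $d^{-A}\le\eta\le1$. For all normalized data, a conditioned field with error $O(\eta)$ can be converted, with polynomial overhead, into a blind field with expected error $O(\eta d)$. No conversion guarantees $o(\eta d)$, even with unlimited computation and $2^{n-1}$ data samples.*

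*Proof.* For the first claim, use Theorem 4 with $B=6\sqrt d$ and $\delta=\eta/2$. For the second, round $\eta$ up to a power of two and give the conversion the field $v^\circ$. Since $v^\circ$ does not depend on $F$, Corollary 3(b) applies. ∎

By Corollary 3(a), tailoring a polynomial-size network to the data does not help either. The first row of the table also shows that accuracy on $I_{\rm mid}$ alone gives no polynomial bound on the amplification.

## 5 Related Work

**Blind generative models.** Sun et al. [4] and Sahraee-Ardakan et al. [6] attribute the success of blind models to concentration of the posterior over noise levels. Kadkhodaie et al. [5] prove sampling guarantees for data of low intrinsic dimension, assuming that the blind denoiser has been learned accurately. Shen [7] finds minimax rates for estimating the noise level when the data law is known, and leaves the case of a learned law open. Masking the noise level with a random variance, as our floor $S$ does, also appears in [7]. These works do not compare the resources needed to represent or learn the two kinds of field.

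**Hardness for diffusion models.** Denoising can itself be hard [9, 10], whereas our conditioned problem is easy. The closest lower bound is that of Gupta et al. [8]. They embed a one-way function in a distribution whose smoothed scores are easy and whose posteriors under linear measurements are hard to sample. We share their idea of hiding a Boolean function among separated mixture components.

Scores are known to be insensitive to the weights of such components [11]. Reference [12] gives a family with exponentially many hidden choices and one common approximate clean score. Our construction needs a common field at every noise level. It also needs the hidden choices to be exactly what determines the time.

**Likelihoods from denoisers.** Variational bounds for diffusion models are standard [13]. They have been used to classify inputs [14, 15], and Chewi et al. [16] reduce density estimation to score estimation. Theorem 4 applies the classification idea with time as the label. What it adds is a bound on the blind error in terms of the ordinary flow matching error, with the optimal factor. Heurtel-Depeiges et al. [17] use a conditioned model for blind denoising by a different route, Gibbs sampling.

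## 6 Discussion

Identifiability and a small gap do not by themselves justify dropping the time input. The Gaussian model of [1] has a further property: its clock is cheap to read. Our example does not contradict their theorems, because its residual is a scale mixture of Gaussians. It shows that an extension to general data must also control the complexity of the clock.

The construction is adversarial and its constants are not optimized, so we make no claim that images behave this way. Our results concern the regression loss under independent coupling. We leave open whether Theorem 4 has an analogue for optimal transport couplings, and whether a similar separation holds for sample quality.

## A Proofs for Section 3: The Separation

### A.1 Model Family and Notation

**A family of laws.** Write $\theta=(c,b,S)$. Let $P_0$ be the model in which $c$, $b$ and $S$ are independent and uniform, and $x$ is given by (2). For $G:\{\pm1\}^n\to[-1,1]$, let $P_G$ have density $1+\phi_G$ with respect to $P_0$, where
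$$\phi_G=b\,G(c')\chi(c'').$$
The choice $G=F$ gives $\nu_F$, and unsubscripted expectations refer to it.

Put $\omega=(c_0,b,S)$, whose law does not depend on $G$. Define
$$v_G=\mathbb E_G[u\mid z,t],\qquad v_G^\omega=\mathbb E_G[u\mid z,t,\omega].$$
Coordinates are numbered from $0$, and $P_\perp$ projects onto the last $d-k$ of them.

**One component.** Given $(\theta,t)$, we have $z\sim\mathcal N(mw(c),qI_d)$, with $m=ta_b$ and $q=(1-t)^2+t^2S\in[1/3,1]$. Gaussian conditioning gives
$$V:=\mathbb E[u\mid z,t,\theta]=\alpha z+\frac{(1-t)a_b}{q}w(c),\qquad \alpha=\frac{t(1+S)-1}{q}=\frac1t\Big(1-\frac{1-t}{q}\Big). \tag{3}$$
The conditional variance of each coordinate of $u$ is $S/q$.

Since $|\alpha|\le3$ and $\|a_bw(c)\|\le2\sqrt d$, the quantity $K:=3\|z\|+6\sqrt d$ bounds the norms of $V$, $v_G$ and $v_G^\omega$. It satisfies $\mathbb E[K^6\mid\theta,t]\le Cd^3$.

**Statistics.** Let $\hat c$ be the signs of the first $k$ coordinates of $z$. Let $\hat m=|z_0|/\sqrt d$, and let $\hat q$ be $\|P_\perp z\|^2/(d-k)$ clipped to $[1/3,1]$. Define
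$$\rho=|z_0/\sqrt d-mc_0|+|\hat q-q|,\qquad \mathcal B=\{|\hat m-m|>\tfrac1{100}\}\cup\{m\ge\tfrac17,\ \hat c\ne c\}.$$
The two events in $\mathcal B$ have conditional probabilities at most $2e^{-d/20000}$ and $ke^{-r/98}$. Together with Gaussian moment bounds and Cauchy–Schwarz, this gives
$$\mathbb E[\rho^4\mid\theta,t]\le \frac C{d^{2}},\qquad \mathbb P(\mathcal B\mid\theta,t)\le d^{-2A-4},\qquad \mathbb E[K^2\mathbf 1_{\mathcal B}\mid\theta,t]\le Cd^{-A-1}. \tag{4}$$

**Mismatched estimation.** We use the vector form of Verdú's identity [18]. Let $P,Q$ be laws on $\mathbb R^d$ with finite second moments, and let $Y=\sqrt\gamma x+\varepsilon$. Then
$$\mathrm{KL}(P\|Q)=\tfrac12\int_0^\infty\mathbb E_P\|\mathbb E_P[x\mid Y]-\mathbb E_Q[x\mid Y]\|^2\,d\gamma .$$
Let $v_P,v_Q$ be the optimal conditioned fields for these laws. Substituting $\gamma=t^2/(1-t)^2$ and $x=z+(1-t)u$ yields
$$\mathrm{KL}(P\|Q)=\int_0^1\frac t{1-t}\,\mathbb E_P\big[\|v_P-v_Q\|^2\mid t\big]\,dt. \tag{5}$$

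### A.2 The Conditioned Field

The weight in (5) vanishes at $t=0$. The parity bits handle the early times.

**Lemma A.1 (Parity hides the key at early times).** *Let $t_0=(32R)^{-1/2}$. For every $G$ and every $t\le t_0$,*
$$\mathbb E_0\big[\|v_G-v_0\|^2+\|v_G^\omega-v_0^\omega\|^2\mid t\big]\le e^{-d^{1/3}}.$$

*Proof.* Let $\langle\cdot\rangle$ denote expectation under $P_0$ given $(z,t,\omega)$. Under this conditioning, the bits $c_1,\dots,c_{2n}$ are independent, with means
$$\bar c_i=\tanh(m\sqrt r\,z_i/q). \tag{6}$$

Let $\mathcal G$ be the event that at least half of the $n$ parity coordinates satisfy $|z_i|\le2t_0\sqrt r$. We have $m\le10t_0/9$ and $t_0\sqrt r\to\infty$. So, given $\theta$, these $n$ conditions hold independently, each with probability at least $3/4$. Hoeffding's inequality gives $P_0(\mathcal G^c\mid t)\le e^{-n/8}$.

For a coordinate satisfying the condition, the argument in (6) has absolute value at most $8t_0^2r=\frac14\log d$. Since $\tanh y\le1-e^{-2y}$ for $y\ge0$, we get $|\bar c_i|\le1-d^{-1/2}$.

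Put $\beta=(1-d^{-1/2})^{n/2-1}$. On $\mathcal G$, independence gives $|\langle\phi_G\rangle|\le\beta$ and $|\langle\phi_Gc_i\rangle|\le\beta$ for every $i$. By (3), it follows that $\|\langle\phi_GV\rangle\|\le\beta K$. Bayes' rule now gives
$$\|v_G^\omega-v_0^\omega\|=\frac{\|\langle\phi_GV\rangle-\langle\phi_G\rangle\langle V\rangle\|}{1+\langle\phi_G\rangle}\le4\beta K .$$

The event $\mathcal G$ depends only on $z$, so the bounds on $\langle\phi_G\rangle$ and $\langle\phi_GV\rangle$ survive averaging over $\omega$. Hence $\|v_G-v_0\|\le4\beta K$ on $\mathcal G$ as well. Off $\mathcal G$, both differences are at most $2K$.

The expectation in the lemma is therefore at most $Cd(\beta^2+e^{-n/16})$. This suffices, because $\log(1/\beta)\ge\sqrt d/(C\log d)$. ∎

*Proof of Theorem 1(c).* Let $G^\circ=1-\mathbf 1_H$, which does not depend on $F$. On the support of $P_F$, the ratio $dP_F/dP_{G^\circ}$ is $2$ if $c'\in H$ and $1$ otherwise. Thus $P_F\le2P_{G^\circ}$ and $\mathrm{KL}(P_F\|P_{G^\circ})=\eta\log2$.

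**Step 1: The whole path.** For $t>t_0$, apply (5) and data processing. For $t\le t_0$, apply Lemma A.1 to $F$ and to $G^\circ$, using $P_F\le2P_0$. This gives
$$\mathcal E_{\rm FM}(v_{G^\circ})\le t_0^{-1}\eta\log2+8e^{-d^{1/3}}\le C\eta .$$

**Step 2: The middle interval.** Let $\tilde b$ be the sign that minimizes $|ta_{\tilde b}-\hat m|$. The two candidate amplitudes differ by $t/9\ge1/27$, so $(\hat c,\tilde b)=(c,b)$ off $\mathcal B$.

The function $\mathbb E_G[u\mid z,t,c,b]$ is the same for every $G$. Let $\tilde v(z,t)$ be its value at $(\hat c,\tilde b)$. Jensen's inequality and (4) give
$$\mathbb E_G\|v_G-\tilde v\|^2\le4\,\mathbb E_G[K^2\mathbf 1_{\mathcal B}]\le Cd^{-A-1}.$$
Using this for $G=F$ and $G=G^\circ$, together with $P_F\le2P_{G^\circ}$, we obtain $\mathcal E_{\rm FM}(v_{G^\circ})\le Cd^{-A-1}$.

**Step 3: A polynomial-size formula.** Let $v^\circ$ be the Bayes field of $P_{G^\circ}$ after $S$ is rounded to a grid of mesh $\zeta\asymp d^{-A-2}$. Uniformly in $\theta$, rounding changes the log-likelihood of $z$ by $O(\zeta K^2)$ and changes $V$ by $O(\zeta K)$.

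Perturbing log-weights by at most $s$ changes the normalized weights by at most $2s$ in $L^1$. So $\|v^\circ-v_{G^\circ}\|\le C\zeta K^3$. This has mean square $O(d^{-2A-1})$, and the bounds of Steps 1 and 2 persist.

Finally, $\mathbf 1_H$ is a product of one-bit functions, so $1+\phi_{G^\circ}$ is a sum of three such products. For fixed $(b,S)$, the likelihood also factors over the bits. Each coordinate of $V$ involves at most one bit. The sums over $c$ in Bayes' formula therefore factor, and they cost $O(d^2)$ operations for each of the $O(1/\zeta)$ pairs $(b,S)$. ∎

### A.3 Identifiability and the Gap

*Proof of Theorem 1(a) and (b).*

**Step 1: Reading the clock with the key.** At small amplitudes, $b$ is determined by $(m,q)$. Indeed, let $T(m,q)=1-q+2m^2-1.98m$. For $m\le1/5$,
$$b=+1:\quad T=0.02m+(1-S)m^2\ge m/50,$$
$$b=-1:\quad T\le-0.18m+0.785m^2\le-m/50 .$$
Define
$$\hat b=\begin{cases}\operatorname{sign}T(\hat m,\hat q),&\hat m<1/6,\\ F(\hat c')\chi(\hat c''),&\hat m\ge1/6,\end{cases}\qquad \hat t=\min\{1,\hat m/a_{\hat b}\}.$$

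Suppose that $\mathcal B$ fails and $\rho\le t/200$. Since $t\le m$, we have $\hat c_0=c_0$. There are two cases.

- If $\hat m<1/6$, then $m<1/5$ and $|T(\hat m,\hat q)-T(m,q)|\le2\rho\le m/100$.
- If $\hat m\ge1/6$, then $m\ge1/7$, and so $\hat c=c$.

In both cases $\hat b=b$, which gives $|\hat t-t|\le\rho$.

If instead $\rho>t/200$, then $|\hat t-t|\le\max\{t,\hat m\}\le C\rho$. Part (a) now follows from (4).

**Step 2: A good blind field.** By (3) and (6), $v_0^\omega$ is obtained from $V$ by replacing each $c_i$, $i\ge1$, with $\tanh(\lambda\sqrt r z_i)$, where $\lambda=m/q$.

Define $g(z)$ by the same formula, with $(\hat c_0,\hat b,\hat t,\hat m,\hat q)$ in place of $(c_0,b,t,m,q)$. For $\hat\alpha$, use the last expression in (3), clipped to $[-3,3]$. Then $\|g\|\le K$.

Suppose again that $\mathcal B$ fails and $\rho\le t/200$. Then $\hat t\ge t/2$, and the estimates of $(1-t)/q$ and $\lambda$ have error at most $C\rho$. It follows that $|\hat\alpha-\alpha|\le C\rho/t$. Concavity of $\tanh$ on $[0,\infty)$ gives, for all real $y$,
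$$|\tanh(\hat\lambda y)-\tanh(\lambda y)|\le|\hat\lambda-\lambda|/\lambda\le C\rho/t .$$
We also have $2nr\le2d$. Using the bound $2K$ in the remaining cases, we conclude that
$$\|g-v_0^\omega\|\le CK\big(\min\{1,\rho/t\}+\mathbf 1_{\mathcal B}\big). \tag{7}$$
By (4), $\mathbb E[\|g-v_0^\omega\|^2\mid t]\le C\min\{d,t^{-2}\}$. The average of this bound is $O(1)$ on $I_{\rm mid}$ and $O(\sqrt d)$ on $I_{\rm full}$.

**Step 3: Bounding the two floors.** Conditioning on $\omega$ can only reduce the regression error, so
$$\mathcal C_\pi+\Delta\le\mathbb E\|g-u\|^2=\mathbb E\|g-v_F^\omega\|^2+\mathbb E\|u-v_F^\omega\|^2\le\mathbb E\|g-v_F^\omega\|^2+\mathcal C_\pi .$$

Given $\omega$, the density of $P_F$ with respect to $P_0$ is at most $2$. Apply (5) conditionally on $\omega$ for $t>t_0$, and Lemma A.1 for $t\le t_0$. This gives $\mathbb E\|v_F^\omega-v_0^\omega\|^2\le C$ on both intervals. Combined with Step 2, it proves the bounds on $\Delta$.

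Lastly, $d/2\le d\,\mathbb E[S/q]\le\mathcal C_\pi\le\mathbb E\|u\|^2\le6d$. ∎

### A.4 Extracting the Key

*Proof of Theorem 2.*

**Step 1: Where the bits are readable, $f^*$ is close to $V$.** Let $\mathcal Z=\{z:\hat m\ge1/3,\ \hat c'\in H\}$. Let $g^\sharp$ be the field $g$ with each hyperbolic tangent replaced by $\hat c_i$.

Off $\mathcal B$, the condition $z\in\mathcal Z$ implies $t\ge1/5$, $\hat c=c$ and $c'\in H$. The estimates leading to (7) then give $\|g^\sharp-V\|\le CK\rho$.

We have $f^*=\mathbb E[V\mid z]$, and $\mathcal Z$ depends only on $z$. Therefore, by (4),
$$\mathbb E[\mathbf 1_{\mathcal Z}\|f^*-V\|^2]\le\mathbb E[\mathbf 1_{\mathcal Z}\|g^\sharp-V\|^2]\le C\,\mathbb E[\mathbf 1_{c'\in H}K^2\rho^2]+Cd^{-A-1}\le C\eta. \tag{8}$$

**Step 2: Simulating an interpolant without the key.** On input $y$, set $c'=y$ and draw $c_0,c''$ uniformly. Draw $(m,s)$ uniformly from
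$$\mathcal R=[0.4,0.45]\times[1.2,1.25].$$
Set $q=1-ms$ and draw $z\sim\mathcal N(mw(c),qI_d)$. Let $Q$ be the resulting law of $(c,m,s,z)$ when $y$ is uniform on $H$.

In the true model, define $s=(1-q)/m$. For each sign $b$, the map $(t,S)\mapsto(m,s)$ has inverse
$$t=m/a_b,\qquad 1+S=a_b(2-a_bs)/m .$$
On $\mathcal R$, this gives $t\in[0.36,0.45]\subset I_{\rm mid}$. It also gives $1+S\in[5/3,2]$ for $b=+1$ and $1+S\in[1.5,1.86]$ for $b=-1$. So every point of $\mathcal R$ is consistent with both signs.

The Jacobian of the inverse has absolute value $a_b/m\ge2$, and the density of $(t,S)$ is at least $2$. Given $c$, the density of $(m,s)$ is therefore at least $4$ on $\mathcal R$. Since $\mathcal R$ has area $1/400$,
$$Q\le(100/\eta)\,P_F. \tag{9}$$

**Step 3: Decoding.** By (3), $P_\perp V=\alpha_bP_\perp z$, where $\alpha_\pm=(1-a_\pm s)/q$. The procedure knows both candidates $\alpha_\pm P_\perp z$. It chooses the sign $\tilde b$ whose candidate is closer to $P_\perp f(z)$, and outputs $\tilde b\,\chi(c'')$. The output equals $F(y)$ exactly when $\tilde b=b$.

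The distance between the candidates is
$$\frac{s}{9q}\|P_\perp z\|\ge\frac2{15}\cdot\frac{\|P_\perp z\|}{\sqrt q}.$$
Except with $Q$-probability $O(1/d)$, this is at least $\sqrt d/10$ and $z\in\mathcal Z$. A mistake then forces $\|f-V\|\ge\sqrt d/20$. By Markov's inequality, (9) and (8), the error probability is at most
$$\frac{400}d\cdot\frac{100}\eta\cdot2\big(\mathcal E_{\rm TB}(f)+C\eta\big)+\frac Cd .$$

Given a time estimator instead, choose the sign whose time $m/a_\pm$ is closer to $\tilde t(z)$. The two times differ by $m/10\ge0.04$, so a mistake forces $|\tilde t-t|\ge0.02$. Markov's inequality and (9) give the stated bound. ∎

*Proof of Corollary 3.* By Theorem 2, an error probability of at least $1/4$ implies $\mathcal E_{\rm TB}\ge10^{-6}\eta d$ for large $d$. The same implication holds for expectations.

(a) Fix $f$ and draw $F$ uniformly. The error probability of the procedure is an average of $|H|$ independent variables in $[0,1]$, each with mean $1/2$. By Hoeffding's inequality, it is below $1/4$ with probability at most $e^{-|H|/8}$. Take a union bound over the at most $e^{|H|/10}$ encodings.

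(b) Draw $F$ uniformly, and give the learner the latent variables of its samples as well. The input $y$ appears as $c'$ in some sample with probability at most $1/2$. If it does not, $F(y)$ is a fair sign independent of the output. The average error probability is thus at least $1/4$.

(c) Let $\Pi$ be a one-way permutation on $\lfloor n/2\rfloor$ bits. Identify signs with bits, ignore one bit if $n$ is odd, and put
$$F(y_1,y_2)=(-1)^{\langle\Pi^{-1}(y_1),\,y_2\rangle}.$$
One samples $(c',F(c'))$ by drawing the preimage of $y_1$ first. The Goldreich–Levin theorem [20] states that polynomial-size circuits predict this $F$ on uniform inputs with only negligible advantage.

Running our procedure with polynomially many bits of precision changes its error bound by a factor $1+o(1)$ and an additive $o(1)$. A circuit with $\mathcal E_{\rm TB}<10^{-6}d$ would therefore predict $F$ with error below $0.09$, a contradiction. ∎

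## B Proof for Section 4: The Conversion

*Proof of Theorem 4.*

**Step 1: Clipping and choosing a grid.** Let $\bar v$ be the projection of $v$ onto the ball of radius $B$, and put $e(t)=\mathbb E[\|\bar v-v^*\|^2\mid t]$. We have $\|\bar v-v^*\|\le\|v-v^*\|+(\|v^*\|-B)_+$. Jensen's inequality then gives $\int_0^1e\le2(\mathcal E_{\rm FM}(v)+\tau_B)$.

Take $\kappa\in(0,1/2)$ and an integer $N\ge4/\kappa$. Draw $U\sim\mathrm{Unif}(0,1)$ and set $t_j=(1-\kappa)(j-U)/N$ for $1\le j\le N$. Then $\bar e:=\frac1N\sum_je(t_j)$ satisfies
$$\mathbb E_U\,\bar e\le4(\mathcal E_{\rm FM}(v)+\tau_B). \tag{10}$$
We condition on $U$ until the end of the proof.

**Step 2: A variational likelihood.** Put $\gamma_j=t_j^2/(1-t_j)^2$, $\gamma_0=0$ and $h_j=\gamma_{j+1}-\gamma_j$. Let $Y_j=\gamma_jx+W_{\gamma_j}$, where $W$ is an independent Brownian motion in $\mathbb R^d$. Then $Z_j=t_jY_j/\gamma_j$ is an interpolant at time $t_j$. Write $p_j$ for its density.

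For $j\ge1$, define
$$D_j=Z_j+(1-t_j)\bar v(Z_j,t_j),\qquad D_j^*=\mathbb E[x\mid Z_j],$$
and set $D_0=D_0^*=0$. Let
$$\Lambda_J=\sum_{j<J}\Big(D_j\cdot(Y_{j+1}-Y_j)-\frac{h_j}2\|D_j\|^2\Big),\qquad \ell_J(z)=\log\varphi_J(z)+\mathbb E[\Lambda_J\mid Z_J=z],$$
where $\varphi_J$ is the density of $\mathcal N(0,(1-t_J)^2I_d)$.

Given $Z_J=z$, the earlier $Y_j$ form a Brownian bridge, whatever the law of $x$. So $\ell_J$ does not depend on $\nu$. When $x=0$, the density of $Z_J$ is $\varphi_J$, and integrating the increments one at a time gives $\mathbb Ee^{\Lambda_J}=1$. By Jensen's inequality,
$$\int e^{\ell_J(z)}\,dz\le1. \tag{11}$$

**Step 3: Its deficit is bounded by the flow matching error.** Now let $x\sim\nu$. The function $M(\gamma)=\mathbb E\|\mathbb E[x\mid\gamma x+W_\gamma]\|^2$ is nondecreasing and at most $B^2$.

The I-MMSE formula [19] states that the mutual information between $x$ and $Y_J$ is $\frac12\int_0^{\gamma_J}(\mathbb E\|x\|^2-M(\gamma))\,d\gamma$. This information also equals $\frac12\gamma_J\mathbb E\|x\|^2-\mathrm{KL}(p_J\|\varphi_J)$. Writing $M_j=\mathbb E\|D_j^*\|^2$, we get
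$$\mathrm{KL}(p_J\|\varphi_J)=\tfrac12\int_0^{\gamma_J}M\le\tfrac12\sum_{j<J}h_jM_{j+1}.$$
Direct expansion gives
$$\mathbb E\Lambda_J=\tfrac12\sum_{j<J}h_j\big(M_j-\mathbb E\|D_j-D_j^*\|^2\big).$$
Subtracting and telescoping,
$$\mathbb E_{p_J}[\log p_J-\ell_J]\le\frac12\sum_{1\le j<J}h_j(1-t_j)^2e(t_j)+\frac{B^2}2\max_jh_j .$$

Average this over $J\in\{1,\dots,N\}$. We have $h_j\le2(1-\kappa)/(N(1-t_{j+1})^3)$ and $(1-\kappa)(N-j)/N\le1-t_j$. The coefficient of $e(t_j)$ is therefore
$$\frac{N-j}{2N}h_j(1-t_j)^2\le\frac1N\Big(\frac{1-t_j}{1-t_{j+1}}\Big)^3\le\frac1N\Big(\frac54\Big)^3\le\frac2N .$$
Thus
$$\frac1N\sum_J\mathbb E_{p_J}[\log p_J-\ell_J]\le2\bar e+\frac{B^2}{N\kappa^3}. \tag{12}$$

**Step 4: The posterior over time.** Let $\mathbb E_{\rm grid}$ refer to a uniform index $J$ and $z\sim p_J$. Put $\mu_j=p_j/\sum_ip_i$ and $\hat\mu_j=e^{\ell_j}/\sum_ie^{\ell_i}$. Then
$$\mathbb E_{\rm grid}\mathrm{KL}(\mu\|\hat\mu)=\mathbb E_{\rm grid}[\log p_J-\ell_J]+\mathbb E_{\rm grid}\log\frac{\sum_ie^{\ell_i}}{\sum_ip_i}.$$
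The last term is nonpositive, by Jensen's inequality and (11). Pinsker's inequality and (12) give
$$\mathbb E_{\rm grid}\|\mu-\hat\mu\|_1^2\le4\bar e+\frac{2B^2}{N\kappa^3}. \tag{13}$$

**Step 5: Building the field.** Given $Z_J=z$, we can write $Z_j=(t_j/t_J)z+\zeta_j$ for $j\le J$. The $\zeta_j$ are jointly Gaussian and centered, with coordinate variances at most $1$, and their law does not depend on $z$.

For each $J$, draw $L$ independent copies of $(\zeta_j)_j$, once and for all. Replace the conditional expectation in $\ell_J$ by the empirical mean. Call the result $\tilde\ell_J$, and let $\tilde\mu$ be the corresponding normalized weights. The conversion returns
$$f(z)=\sum_j\tilde\mu_j(z)\,\bar v(z,t_j).$$
This uses $O(N^2L)$ evaluations of $v$, all at fixed affine functions of $z$.

We have $\|Y_j\|\le\kappa^{-2}\|Z_j\|$, $h_j\le\kappa^{-2}$ and $\|D_j\|\le\|Z_j\|+B$. So the conditional $L^2$ norm of $\Lambda_J$ is at most $CN\kappa^{-2}(\|z\|^2+B^2)$. Also $\mathbb E_{\rm grid}\|z\|^2\le B^2$. Averaging over $z$ and the draws,
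$$\mathbb E\|\tilde\mu-\hat\mu\|_1^2\le4\sum_J\mathbb E|\tilde\ell_J-\ell_J|\le\frac{CN^2B^2}{\kappa^2\sqrt L}.$$

The optimal blind field on the grid is $f^*_{\rm grid}=\sum_j\mu_jv^*(\cdot,t_j)$. Split the difference as
$$f-f^*_{\rm grid}=\sum_j(\tilde\mu_j-\hat\mu_j)\bar v(\cdot,t_j)+\sum_j(\hat\mu_j-\mu_j)\bar v(\cdot,t_j)+\sum_j\mu_j(\bar v-v^*)(\cdot,t_j).$$
The last sum has mean square at most $\bar e$, by Jensen's inequality. Using $\|\bar v\|\le B$ and (13), and again averaging over the draws,
$$\mathbb E_{\rm grid}\|f-f^*_{\rm grid}\|^2\le15B^2\bar e+\frac{6B^4}{N\kappa^3}+\frac{CN^2B^4}{\kappa^2\sqrt L}. \tag{14}$$

**Step 6: Returning to continuous time.** For a field $g$ with $\|g\|\le B$, let
$$\Phi_g(t)=\mathbb E[\|g(z)\|^2-2g(z)\cdot u\mid t].$$
The integrand has $L^2$ norm at most $3B^2$, so $|\Phi_g|\le3B^2$.

Write $u=(x-z)/(1-t)$ and differentiate under the Gaussian density of $z$ given $x$. The logarithmic time derivative of that density is $(\varepsilon\cdot x+d-\|\varepsilon\|^2)/(1-t)$, which has $L^2$ norm at most $\sqrt2B/(1-t)$. Hence
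$$|\Phi_g'(t)|\le\frac{3\sqrt2B^3+2B^2}{1-t}\le\frac{7B^3}{1-t}.$$
It follows that
$$\Big|\int_0^1\Phi_g-\frac1N\sum_j\Phi_g(t_j)\Big|\le\delta':=6B^2\kappa+\frac{7B^3}{N\kappa}.$$

Let $\bar f$ be the projection of $f^*$ onto the ball of radius $B$. Jensen's inequality gives $\mathcal E_{\rm TB}(\bar f)\le\tau_B$. Since $f^*_{\rm grid}$ minimizes the loss on the grid,
$$\mathcal E_{\rm TB}(f)-\mathcal E_{\rm TB}(\bar f)=\int_0^1(\Phi_f-\Phi_{\bar f})\le\mathbb E_{\rm grid}\|f-f^*_{\rm grid}\|^2+2\delta'.$$

Choose $1/\kappa$, then $N$, then $L$, each polynomial in $B/\delta$, so that $2\delta'$ and the last two terms of (14) total at most $\delta$. Averaging over $U$ and applying (10) gives
$$\mathbb E\,\mathcal E_{\rm TB}(f)\le60B^2(\mathcal E_{\rm FM}(v)+\tau_B)+\tau_B+\delta .$$
Since $B\ge1$, this proves the theorem. ∎
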